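# Covert Eavesdropping on a Classical-Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an eavesdropper can learn about the input of a finite-dimensional memoryless classical-quantum channel when it is she who must stay hidden. She may act jointly on all $n$ outputs, but the relative entropy between the receiver's states with and without her intervention, given the input, must not exceed a constant $\delta$. Suppose that the inputs are i.i.d. and that nothing can be learned from the output states without disturbing them. Her largest mutual information with the input is then $(L+o(1))\sqrt{n\delta}$ if she keeps only measurement outcomes, and $(\Lambda+o(1))\sqrt{n\delta}\log n$ if she keeps a quantum system. Both constants have single-letter formulas, and both are positive when the states have full rank and are not all equal. For a public random codebook, and full-rank states with no nontrivial common invariant subspace, the Holevo information is a sharp threshold. At lower rates she can covertly read the whole message. At higher rates she is held to the same two laws, with the same constants.

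## I. Introduction

In covert communication a transmitter and a receiver hide from an eavesdropper that they are communicating. The amount of information they can exchange in $n$ channel uses typically grows like $\sqrt n$. This was shown for Gaussian channels by Bash et al. [2]. Wang et al. [3] and Bloch [4] found the constant for discrete memoryless channels. For classical-quantum channels the law and its constant are established in [1] and [5].

In these works the eavesdropper's output is part of the channel, and her presence has no effect on the receiver. For classical signals this costs nothing, since she can copy them. Quantum signals cannot be copied, so an eavesdropper who taps the receiver's line may give herself away. This paper therefore keeps the channel and the relative-entropy criterion of [1], and puts the covertness constraint on the eavesdropper. How much can she learn without being noticed?

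The tradeoff between information and disturbance has a long history; see Fuchs and Peres [6]. Koashi and Imoto [7] identify what can be learned with no disturbance at all. Closest to our question is the work of Barnum et al. [8]. They show that, for an irreducible source of pure states, an operation whose fidelity tends to one extracts $o(n)$ nats from $n$ signals. Corresponding first-order results for mixed states underlie the compression theorems of [9] and [10]. These results determine the term linear in $n$, which is usually zero. They do not give the order of what remains, and they concern independent inputs.

For i.i.d. inputs, Theorems 1 and 2 below give the order and the constant in every case where the linear term vanishes. A measuring eavesdropper obeys a square-root law, whose constant has the same form as the one in [1]. An eavesdropper with a quantum memory can gain a factor $\log n$. The logarithm comes from the entropy of a nearly pure state, as it does in entanglement-assisted covert communication [11], [12].

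Theorem 3 treats random codebooks, for full-rank states with no nontrivial common invariant subspace. Below the Holevo information the eavesdropper can read everything, because reliable decoding is a gentle measurement [13]. The new assertion is that, at any rate above it, knowing the codebook gives her no advantage to leading order.

The proofs rest on two ingredients. The first is a set of observables whose expectations bound, linearly, how far a tap is from one that causes no disturbance (Lemma 1). The second uses these observables to show that every covert tap is close to a combination of operators acting on few positions. Such combinations form a space so small that a random codebook looks i.i.d. to all of them at once (Lemma 3).

Section II states the model and the results. Section III proves Theorems 1 and 2, and Section IV proves Theorem 3. Section V contains some remarks. Two lemmas and an example are worked out in the Appendix.

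## II. Channel Model and Results

The channel maps a symbol $x$ from a finite alphabet $\mathcal X$ to a density operator $\sigma(x)$ on a finite-dimensional Hilbert space $\mathbb Y$. We write $\sigma(x^n)=\sigma(x_1)\otimes\cdots\otimes\sigma(x_n)$. Until Section II-D the inputs are i.i.d. according to a distribution $P$ with full support. Let
$$\bar\sigma=\sum_xP(x)\sigma(x),\qquad \chi(P)=H(\bar\sigma)-\sum_xP(x)H(\sigma(x)),$$
where $H$ is the von Neumann entropy. Logarithms are natural, $D$ is the quantum relative entropy, and $\|\cdot\|_p$ is the Schatten $p$-norm.

A *tap* is a quantum channel from $Y^n$ to $Y^nZ$. The system $Y^n$ goes on to the receiver, and the eavesdropper keeps the finite-dimensional system $Z$. The tap is *measuring* if $Z$ is classical. Let $\mathcal T$ be the induced channel from $Y^n$ to $Y^n$. The tap is *covert* if
$$\sum_{x^n}P^n(x^n)\,D\big(\mathcal T(\sigma(x^n))\,\big\|\,\sigma(x^n)\big)\le\delta, \tag{1}$$
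where $\delta>0$ is fixed. Thus the legitimate parties may use their knowledge of $x^n$, and any joint measurement, to look for her. Let $K_n^{\rm q}(\delta)$ be the supremum of $I(X^n;Z)$ over all covert taps, and $K_n^{\rm m}(\delta)$ the supremum over covert measuring taps.

By Stinespring's theorem, every tap is obtained by processing the system $Z$ of a tap of the following form. There is a finite family $A=\{A_a\}$ with $\sum_aA_a^\dagger A_a=1$, the receiver's channel is $\mathcal T(\tau)=\sum_aA_a\tau A_a^\dagger$, and the eavesdropper's state is
$$\rho_A(x^n)=\Big[\operatorname{tr}A_a\sigma(x^n)A_b^\dagger\Big]_{a,b}. \tag{2}$$
For measuring taps the same holds with (2) replaced by its diagonal. It suffices to consider these taps. We write $I^{\rm q}(A)$ and $I^{\rm m}(A)$ for the two values of $I(X^n;Z)$.

We next put the states in a normal form. The Koashi–Imoto theorem [7] (see also [10, Theorem 1]) gives decompositions
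$$\operatorname{supp}\bar\sigma=\bigoplus_j\mathbb Y_j\otimes\mathbb Y_j',\qquad \sigma(x)=\bigoplus_jQ(j|x)\,\sigma_j(x)\otimes\omega_j,$$
such that every channel on $\operatorname{supp}\bar\sigma$ that fixes all $\sigma(x)$ has Kraus operators of the form $\bigoplus_j1\otimes B_j$. The states $\omega_j$ can be discarded and prepared again, so by data processing their removal changes neither $K_n^{\rm q}$ nor $K_n^{\rm m}$. Hence we assume
$$\mathbb Y=\bigoplus_j\mathbb Y_j,\qquad \bar\sigma>0,\qquad \sigma(x)=\bigoplus_jQ(j|x)\,\sigma_j(x).$$
Let $\Pi_j$ project onto $\mathbb Y_j$, and let $\mathcal C$ be the span of the $\Pi_j$. Composing a channel with the discarding and preparing maps shows that
$$\text{every channel that fixes all }\sigma(x)\text{ has its Kraus operators in }\mathcal C. \tag{3}$$
We call the states *irreducible* if $\dim\mathbb Y\ge2$ and they have no nontrivial common invariant subspace. Irreducible states are already in normal form, with a single block.

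### A. Positive-Rate Case

Measuring the block index $J$ causes no disturbance. To first order nothing better is possible, as is essentially known from [8]–[10].

**Proposition 1.** *For both kinds of tap, $K_n(\delta)=nK_1(\delta/n)$ and $\lim_{n\to\infty}K_n(\delta)/n=I(X;J)$.*

The rate is therefore zero if, and only if,
$$Q(j|x)=Q(j)\quad\text{for all }j\text{ and }x. \tag{4}$$
This is the case of interest here. It includes all irreducible families.

### B. Square-Root Case

For density operators with $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$, the quantity $\eta$ of [1] can be written as
$$\eta(\tau\|\sigma)=\int_0^\infty\operatorname{tr}\big[(\tau-\sigma)(\sigma+s)^{-1}(\tau-\sigma)(\sigma+s)^{-1}\big]\,ds .$$
Call a single-use tap $A$ *admissible* if $\operatorname{supp}\mathcal T(\sigma(x))\subseteq\operatorname{supp}\sigma(x)$ for all $x$, and put
$$\eta(A)=\sum_xP(x)\,\eta\big(\mathcal T(\sigma(x))\,\big\|\,\sigma(x)\big).$$
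The suprema in the next two theorems are over admissible single-use taps, with $0/0=0$.

**Theorem 1.** *If (4) holds, then*
$$\lim_{n\to\infty}\frac{K_n^{\rm m}(\delta)}{\sqrt{n\delta}}=L\triangleq\sup_A\frac{I^{\rm m}(A)}{\sqrt{\frac12\eta(A)}},$$
*and $L$ is finite. It is positive if the $\sigma(x)$ have full rank and are not all equal.*

### C. Super-Square-Root Case

For a complex random variable let $\operatorname{Var}U=\mathbb E|U-\mathbb EU|^2$. Under (4), define
$$V(A)=\sum_jQ(j)\sum_a\operatorname{Var}\big(\operatorname{tr}A_a\sigma_j(X)\big),\qquad X\sim P.$$

**Theorem 2.** *If (4) holds, then*
$$\lim_{n\to\infty}\frac{K_n^{\rm q}(\delta)}{\sqrt{n\delta}\,\log n}=\Lambda\triangleq\sup_A\frac{V(A)}{\sqrt{2\eta(A)}},$$
*and $\Lambda$ is finite. It is positive if the $\sigma(x)$ have full rank and are not all equal. If $\Lambda=0$, then*
$$\lim_{n\to\infty}\frac{K_n^{\rm q}(\delta)}{\sqrt{n\delta}}=L^{\rm q}\triangleq\sup_A\frac{I^{\rm q}(A)}{\sqrt{\frac12\eta(A)}}<\infty .$$

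The logarithm is a gain in quantum mutual information. By Theorem 1 it is lost if the eavesdropper measures $Z$ without further side information.

The constants can be evaluated for the depolarized BB84 states. Let $\mathsf s_1,\mathsf s_2,\mathsf s_3$ be the Pauli matrices.

**Proposition 2.** *For the four equiprobable states $\frac12(1\pm r\mathsf s_1)$ and $\frac12(1\pm r\mathsf s_3)$, with $0<r<1$,*
$$L=r\sqrt{2(1-r^2)},\qquad \Lambda=L/4 .$$

If $L^{\rm q}=0$, then $K_n^{\rm q}(\delta)=0$ by Proposition 1. So for every channel and input distribution, $K_n^{\rm q}(\delta)$ is either zero or of exact order $\sqrt n$, $\sqrt n\log n$, or $n$. Two nonorthogonal pure states give zero, Proposition 2 gives $\sqrt n\log n$, and distinct commuting states give $n$.

For order $\sqrt n$, take the pure BB84 states $\psi_x$, erased to an orthogonal vector $\varnothing$ with a probability in $(0,1)$. An admissible Kraus operator preserves each plane $\operatorname{span}\{\psi_x,\varnothing\}$. It therefore has $\varnothing$ as an eigenvector, and its compression to the qubit is a scalar. Hence (3) and (4) hold with the qubit and $\mathbb C\varnothing$ as blocks, and $\Lambda=0$. Keeping the signal and forwarding $\varnothing$ is admissible, so $L^{\rm q}>0$.

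### D. Coded Transmission

Now draw $M=\lceil e^{nR}\rceil$ codewords independently from $P^n$ and reveal them to everyone. The transmitter sends one of them, chosen uniformly. The input then has the empirical distribution $\mu$ of the codebook, and $I(X^n;Z)$ equals the eavesdropper's information about the message. Define $K_n^{\rm m}(\delta|\mu)$ and $K_n^{\rm q}(\delta|\mu)$ as before, with $\mu$ replacing $P^n$ both in (1) and in $I(X^n;Z)$. The tap may depend on the codebook.

**Theorem 3.** *Let the $\sigma(x)$ be irreducible and of full rank.*

*(a) If $0<R<\chi(P)$, then, with probability tending to one over the codebook, there is a covert measuring tap that outputs the message with exponentially small error probability.*

*(b) If $R>\chi(P)$, then, in probability,*
$$\frac{K_n^{\rm m}(\delta|\mu)}{\sqrt{n\delta}}\to L,\qquad\frac{K_n^{\rm q}(\delta|\mu)}{\sqrt{n\delta}\,\log n}\to\Lambda .$$

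For example, split a codebook of rate $\chi(P)+\epsilon$ into subcodes of rate $\chi(P)-\epsilon$, and select one with a secret key of rate $2\epsilon$. The receiver can decode. A covert eavesdropper holds only $O(\sqrt n\log n)$ nats about the message, even if the key is later disclosed. This resembles Gottesman's uncloneable encryption [14], although the security criteria differ.

## III. Proof of Proposition 1 and Theorems 1 and 2

For a single-use tap, let $D(A)$ be the left-hand side of (1). In an eigenbasis of $\sigma$, the form $\eta$ weights $|(\tau-\sigma)_{kl}|^2$ by $\int_0^\infty(\lambda_k+s)^{-1}(\lambda_l+s)^{-1}ds\ge1$. Hence
$$\eta(\tau\|\sigma)\ge\|\tau-\sigma\|_2^2. \tag{5}$$
Among states supported in $\operatorname{supp}\sigma$, the function $D(\cdot\|\sigma)$ is analytic near $\sigma$, and its Hessian there is $\eta$ [1, Lemma 1]. Thus
$$D(\tau\|\sigma)=\tfrac12\eta(\tau\|\sigma)+O(\|\tau-\sigma\|_1^3). \tag{6}$$

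### A. Converse

We first reduce to one channel use, in the manner of [1] and [8]. Given a covert tap on $n$ uses, define its $i$th single-use tap as follows. The eavesdropper draws $X_l$ for $l\ne i$, prepares the states $\sigma(X_l)$, and inserts the incoming system at position $i$. She applies the given tap, forwards the $i$th output, and keeps $(Z,X^{i-1})$. This tap is measuring if the given one is. Let $\mathcal T_i$ be its channel to the receiver.

Since the inputs are independent,
$$I(X^n;Z)=\sum_iI(X_i;Z,X^{i-1}).$$
Subadditivity of entropy gives $D(\tau\|\sigma(x^n))\ge\sum_iD(\tau_i\|\sigma(x_i))$, where $\tau_i$ is the $i$th marginal of $\tau$. By convexity of $D$, (1) then implies
$$\sum_i\sum_xP(x)\,D\big(\mathcal T_i(\sigma(x))\,\big\|\,\sigma(x)\big)\le\delta. \tag{7}$$
Choose $i$ uniformly at random and record it. The resulting single-use tap has information $I(X^n;Z)/n$ and, by convexity, divergence at most $\delta/n$. So (7) alone implies
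$$I(X^n;Z)\le nK_1(\delta/n). \tag{8}$$
Product taps approach this bound, so $K_n(\delta)=nK_1(\delta/n)$.

Next take single-use taps with $D(A)\to0$. To bound $I^{\rm q}(A)$ we may assume that they have $(\dim\mathbb Y)^2$ Kraus operators, so they lie in a compact set. Any limit point fixes all $\sigma(x)$, by Pinsker's inequality. By (3), its output $Z$ depends on $X$ only through $J$. Hence $\limsup_{t\downarrow0}K_1^{\rm q}(t)\le I(X;J)$. Measuring $J$ attains this value, which proves Proposition 1.

From now on assume (4). If $D(A)\le t$, then $A$ is admissible, and Pinsker's inequality and (6) give
$$\tfrac12\eta(A)\le t+O(t^{3/2}). \tag{9}$$
Let $\operatorname{dev}(A)=\sum_a\operatorname{dist}(A_a,\mathcal C)^2$, with distances taken in $\|\cdot\|_2$. Sum the inequality of Lemma 1 in the Appendix over the Kraus operators, and use (5). This yields, for every admissible $A$,
$$\operatorname{dev}(A)\le\sum_xP(x)\operatorname{tr}\big[G(x)\big(\mathcal T(\sigma(x))-\sigma(x)\big)\big]\le\kappa_0\sqrt{\eta(A)}, \tag{10}$$
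where $\kappa_0$ depends only on $P$ and the states.

*Measuring taps.* Outcome $a$ has probability $r_a(x)=\|A_a\sigma(x)^{1/2}\|_2^2$ given $x$, and average probability $\bar r_a=\|A_a\bar\sigma^{1/2}\|_2^2$. For $C\in\mathcal C$, condition (4) gives $\|C\sigma(x)^{1/2}\|_2=\|C\bar\sigma^{1/2}\|_2$. By the triangle inequality,
$$\big|\sqrt{r_a(x)}-\sqrt{\bar r_a}\big|\le2\operatorname{dist}(A_a,\mathcal C).$$
Bounding relative entropy by chi-square divergence, and using $r_a(x)\le\bar r_a/P(x)$, we get
$$I^{\rm m}(A)\le\sum_{a,x}P(x)\frac{(r_a(x)-\bar r_a)^2}{\bar r_a}\le4\sum_{a,x}\big(\sqrt{r_a(x)}-\sqrt{\bar r_a}\big)^2\le16|\mathcal X|\operatorname{dev}(A).$$
With (10), this shows that $L$ is finite. By (9), $K_1^{\rm m}(t)\le L\sqrt t+O(t)$. Setting $t=\delta/n$ proves the converse part of Theorem 1.

*General taps.* Subtracting an element of $\mathcal C$ from $A_a$ does not change the variances in $V(A)$. Hence $V(A)\le\operatorname{dev}(A)$, and $\Lambda$ is finite by (10).

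If $D(A)\le t$, then $\operatorname{dev}(A)=O(\sqrt t)$ by (9) and (10). Lemma 2 in the Appendix, with $\alpha=\sqrt t$, gives
$$I^{\rm q}(A)\le\tfrac12V(A)\log\tfrac1t+O(\sqrt t)\le\Lambda\sqrt t\,\log\tfrac1t+O(\sqrt t).$$
The last step uses $V(A)\le\Lambda\sqrt{2\eta(A)}$ and (9). Setting $t=\delta/n$ proves the first converse statement of Theorem 2.

If $\Lambda=0$, then $V(A)=0$ for every admissible $A$. For small positive $\eta(A)$, Lemma 2 with $\alpha=\sqrt{\eta(A)}$ gives $I^{\rm q}(A)=O(\sqrt{\eta(A)})$. If $\eta(A)=0$, then $I^{\rm q}(A)=0$ by (3) and (4). Since always $I^{\rm q}(A)\le\log|\mathcal X|$, the constant $L^{\rm q}$ is finite. By (9), $K_1^{\rm q}(t)\le L^{\rm q}\sqrt t+O(t)$, which completes the converse.

### B. Achievability

Fix an admissible $A$ with $\eta(A)>0$, and fix $\beta\in(0,1)$. On each channel use, the eavesdropper measures and records $J$, and then applies the diluted tap
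$$A^\alpha=\{\sqrt{1-\alpha}\cdot1\}\cup\{\sqrt\alpha\,A_a\},\qquad\alpha=(1-\beta)\sqrt{\frac{2\delta}{n\,\eta(A)}}. \tag{11}$$
The receiver's state is $(1-\alpha)\sigma(x)+\alpha\mathcal T(\sigma(x))$. By (6), the left-hand side of (1) tends to $(1-\beta)^2\delta$, so the tap is covert for large $n$.

The eavesdropper may observe which of the two parts of (11) occurred. This is a coin toss independent of $X$, so she obtains $n\alpha I^{\rm m}(A)$ or $n\alpha I^{\rm q}(A)$ nats, according to the kind of tap. Letting $\beta\downarrow0$ and optimizing over $A$ achieves $L$ and $L^{\rm q}$.

She may instead leave the coin in superposition. The equality case of Lemma 2 applies to $A^\alpha$, and $V(A^\alpha)=\alpha V(A)$. She then obtains
$$n\alpha V(A)\log\frac1\alpha+O(n\alpha)=(1-\beta)\frac{V(A)}{\sqrt{2\eta(A)}}\sqrt{n\delta}\,\log n+O(\sqrt n)$$
nats, which achieves $\Lambda$.

Finally, suppose that the states have full rank and are not all equal. Then every tap is admissible. By (4), there are a block $j$ and a projector $E\le\Pi_j$ for which $\operatorname{tr}E\sigma_j(x)$ depends on $x$. The tap $\{E,1-E\}$ has $I^{\rm m}>0$ and $V>0$, so $L$ and $\Lambda$ are positive. ∎

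## IV. Proof of Theorem 3

Here $\mathcal C$ consists of the multiples of the identity. We use two known facts about codebooks drawn from $P^n$. Each holds for some $c>0$ and all large $n$.

- If $R<\chi(P)$ and $M=\lceil e^{nR}\rceil$, the expected error probability of the best decoder is at most $e^{-cn}$ [15].
- If $R>\chi(P)$ and $M\ge e^{nR}$, then $\mathbb E\big\|\sum_{x^n}\mu(x^n)\sigma(x^n)-\bar\sigma^{\otimes n}\big\|_1\le e^{-cn}$ [16].

### A. Comparison With I.I.D. Inputs

Write $I_\nu(A)$ for the information of a tap, of either kind, when the input has distribution $\nu$.

**Lemma 3.** *Under the assumptions of Theorem 3(b), there is $c>0$ such that the following hold with probability tending to one. First, for every set $S$ of at most two positions and every $y\in\mathcal X^S$,*
$$\Big\|\sum_{x^n:\,x_S=y}\big(\mu(x^n)-P^n(x^n)\big)\sigma(x^n)\Big\|_1\le e^{-cn}. \tag{12}$$
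*Second, uniformly over all taps $A$ that are covert under $\mu$,*
$$I_\mu(A)=\big(1+O(n^{-1/4})\big)I_{P^n}(A)+O(n^{1/4}). \tag{13}$$

*Proof.* By Chebyshev's inequality, the fraction of codewords with $x_S=y$ is within $M^{-1/3}$ of its mean, except with probability at most $M^{-1/3}$. Given which codewords these are, their other letters form an i.i.d. codebook whose rate still exceeds $\chi(P)$ by a fixed amount. The second fact above, Markov's inequality, and a union bound over the $O(n^2)$ pairs $(S,y)$ give (12).

To prove (13), equip the operators on $\mathbb Y$ with the inner product $\langle B,B'\rangle=\operatorname{tr}\bar\sigma B^\dagger B'$. Equip those on $\mathbb Y^{\otimes n}$ with its tensor power, and denote the norm by $\|\cdot\|$. Choose an orthonormal basis $B_0=1,B_1,B_2,\dots$. The *weight* of $B_{b_1}\otimes\cdots\otimes B_{b_n}$ is the number of nonzero $b_i$.

For $\gamma\in(0,\frac12)$, call an operator *low* if it lies in the span of the basis elements of weight at most $\gamma n$. Let $N$ be the number of these elements, and $\Gamma^2$ the sum of their squared operator norms. Then
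$$N\le\Gamma^2,\qquad\|B\|_\infty\le\Gamma\|B\|\quad\text{for every low }B. \tag{14}$$
Counting gives $\Gamma\le e^{\theta n}$, where $\theta\to0$ as $\gamma\to0$. We fix $\gamma$ so small that $2\theta<c$ and that the estimates in Step 3 hold.

Decompose each Kraus operator orthogonally as $A_a=A_a^{\rm lo}+A_a^{\rm hi}$, with $A_a^{\rm lo}$ its projection onto the low operators. Note that $\sum_a\|A_a\|^2=1$.

*Step 1: a covert tap is almost low.* Take $G(x)$ and $\Xi$ from Lemma 1. Define self-adjoint maps $\mathsf O$ and $\mathsf F$ on the single-use operator space by
$$\langle B,\mathsf OB'\rangle=\sum_xP(x)\operatorname{tr}\big[G(x)B'\sigma(x)B^\dagger\big],\qquad\langle B,\mathsf FB'\rangle=\operatorname{tr}\big[\Xi B^\dagger B'\big].$$
Let $\mathsf W$ project onto the orthogonal complement of the identity. Since $\|B\|\le\|B\|_2$, Lemma 1 gives $\mathsf O-\mathsf F\ge\mathsf W$. Moreover $\langle1,(\mathsf O-\mathsf F)1\rangle=0$, so $\mathsf O-\mathsf F$ annihilates the identity and commutes with $\mathsf W$.

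Let a subscript $i$ denote action at position $i$. The two sides of $\sum_i(\mathsf O_i-\mathsf F_i)\ge\sum_i\mathsf W_i$ commute and are nonnegative, so the inequality may be squared. The map $\sum_i\mathsf W_i$ multiplies each basis element by its weight. Therefore
$$(\gamma n)^2\sum_a\|A_a^{\rm hi}\|^2\le2\sum_a\Big\|\sum_i\mathsf O_iA_a\Big\|^2+2\sum_a\Big\|\sum_i\mathsf F_iA_a\Big\|^2. \tag{15}$$

Expand the right-hand side over pairs $(i,l)$. The pairs with $i=l$ contribute $O(n)$. For $i\ne l$, the relation $\sum_aA_a^\dagger A_a=1$ gives
$$\sum_a\langle A_a,\mathsf F_i\mathsf F_lA_a\rangle=(\operatorname{tr}\Xi)^2=0,$$
while
$$\sum_a\langle A_a,\mathsf O_i\mathsf O_lA_a\rangle=\sum_{x^n}P^n(x^n)\operatorname{tr}\big[G(x_i)_i\,G(x_l)_l\,\mathcal T(\sigma(x^n))\big].$$
By (12), replacing $P^n$ with $\mu$ here costs $O(e^{-cn})$. With $G(x^n)=\sum_iG(x_i)_i$, the right-hand side of (15) is thus
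$$2\sum_{x^n}\mu(x^n)\operatorname{tr}\big[G(x^n)^2\,\mathcal T(\sigma(x^n))\big]+O(n).$$

In the state $\sigma(x^n)$, the observable $G(x^n)$ is a sum of $n$ independent, bounded, centered variables. By Hoeffding's inequality, $\operatorname{tr}[\sigma(x^n)\exp(G(x^n)^2/(\kappa_1n))]\le2$ for some constant $\kappa_1$. Measuring $G(x^n)$ and applying the Donsker–Varadhan inequality gives, for every state $\tau$,
$$\operatorname{tr}\big[G(x^n)^2\tau\big]\le\kappa_1n\big(D(\tau\|\sigma(x^n))+\log2\big).$$
By covertness the right-hand side of (15) is $O(n)$, and so $\sum_a\|A_a^{\rm hi}\|^2=O(1/n)$.

For any finite family $B$, normalized or not, define $\rho_B$ by (2) and put $w_\nu(B)=\sum_{x^n}\nu(x^n)\operatorname{tr}\rho_B(x^n)$. We have just bounded $w_{P^n}(A^{\rm hi})$. By (14), $\|\sum_aA_a^{{\rm hi}\dagger}A_a^{\rm hi}\|_\infty\le2+2\Gamma^2$. Using (12) with $S$ empty, we conclude that
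$$w_\nu(A^{\rm hi})=O(1/n),\qquad\nu\in\{\mu,P^n\}. \tag{16}$$

*Step 2: the high part can be dropped.* The argument follows the idea used for entanglement of superpositions in [17]. For a nonnegative classical-quantum operator $\Omega$ on $X^nZ$, let $\mathcal I(\Omega)$ be $\operatorname{tr}\Omega$ times the mutual information of $\Omega/\operatorname{tr}\Omega$. This extends $I_\nu(B)$ to unnormalized families. The entropy of a mixture of two states exceeds their average entropy by between $0$ and $\log2$. Hence
$$0\le\mathcal I(\Omega)\le n\log|\mathcal X|\operatorname{tr}\Omega,\qquad\big|\mathcal I(\Omega+\Omega')-\mathcal I(\Omega)-\mathcal I(\Omega')\big|\le2\operatorname{tr}(\Omega+\Omega').$$
For families $B,B'$ with a common index set, and $s\in(0,1]$,
$$\rho_{B+B'}+\rho_{\sqrt sB-B'/\sqrt s}=(1+s)\rho_B+(1+1/s)\rho_{B'},$$
and the same identity holds for the diagonals. Combining these relations gives
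$$I_\nu(B+B')\le(1+s)I_\nu(B)+8w_\nu(B)+\frac2s\big(n\log|\mathcal X|+4\big)w_\nu(B').$$
Take $s=n^{-1/4}$, and apply this to $(B,B')=(A^{\rm lo},A^{\rm hi})$ and to $(B,B')=(A,-A^{\rm hi})$. Since $w_\nu(A)=1$ and $w_\nu(A^{\rm lo})\le2+2w_\nu(A^{\rm hi})$, (16) yields
$$I_\nu(A)=\big(1+O(n^{-1/4})\big)I_\nu(A^{\rm lo})+O(n^{1/4}),\qquad\nu\in\{\mu,P^n\}. \tag{17}$$

*Step 3: low families do not distinguish $\mu$ from $P^n$.* Let $\mathcal B$ be the set of finite families of low operators with $\sum_a\|B_a\|^2\le1$. It contains $A^{\rm lo}$ and does not depend on the codebook. We show that, with probability tending to one,
$$|I_\mu(B)-I_{P^n}(B)|\le1\quad\text{for all }B\in\mathcal B. \tag{18}$$
Put $\phi(t)=t\log t$, $\tilde H(\rho)=\phi(\operatorname{tr}\rho)-\operatorname{tr}\phi(\rho)$, and $\operatorname{Ent}_\nu r=\mathbb E_\nu\phi(r)-\phi(\mathbb E_\nu r)$. Then
$$I_\nu^{\rm q}(B)=\tilde H(\mathbb E_\nu\rho_B)-\mathbb E_\nu\tilde H(\rho_B),\qquad I_\nu^{\rm m}(B)=\sum_a\operatorname{Ent}_\nu(\rho_B)_{aa}-\operatorname{Ent}_\nu\operatorname{tr}\rho_B .$$
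The functional $\operatorname{Ent}_\nu$ is homogeneous of degree one, and each singleton $\{B_a/\|B_a\|\}$ lies in $\mathcal B$. So it suffices to show that $I_\nu^{\rm q}(B)$ and $\operatorname{Ent}_\nu\operatorname{tr}\rho_B$ change by at most $\frac12$, uniformly on $\mathcal B$, when $\mu$ is replaced with $P^n$.

These two quantities are unchanged when the $B_a$ are mixed by a unitary matrix. We may therefore assume that $B$ has $N$ members, so that it ranges over the unit ball of $\mathbb C^{N^2}$. By (14),
$$\operatorname{tr}\rho_B(x^n)\le\Gamma^2,\qquad\|\rho_B(x^n)-\rho_{B'}(x^n)\|_1\le2\Gamma^2\|B-B'\|,$$
with the Euclidean norm on that ball.

Write $\mathrm{poly}$ for any quantity bounded by $k\Gamma^k$ with $k$ an absolute constant. On $[0,\Gamma^2]$ we have $|\phi(t)-\phi(t')|\le\mathrm{poly}\cdot|t-t'|^{1/2}$. Consider the functions $\tilde H(\rho_B(x^n))$, $\phi(\operatorname{tr}\rho_B(x^n))$, and the real and imaginary parts of the entries of $\rho_B(x^n)$. Each is bounded by $\mathrm{poly}$. By Weyl's eigenvalue inequality, each changes by at most $\mathrm{poly}\cdot\|B-B'\|^{1/2}$ when $B$ is replaced with $B'$.

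The ball has an $M^{-1}$-net of at most $(3M)^{2N^2}$ points. Fix one of the functions and one net point. By Hoeffding's inequality, its averages under $\mu$ and $P^n$ differ by more than $M^{-1/3}$ with probability at most $2\exp(-M^{1/3}/\mathrm{poly})$. If $\theta$ is small enough compared with $R$, the union bound over all functions and net points tends to zero. Outside this event, all the averages agree within $M^{-1/4}$ on the whole ball, for large $n$. The two quantities of interest then agree within $\mathrm{poly}\cdot M^{-1/8}$, which tends to zero for small $\theta$. This proves (18).

Together, (17) and (18) give (13). ∎

### B. Converse

Let $R>\chi(P)$, let the codebook be as in Lemma 3, and let $A$ be covert under $\mu$. Let $\mu_i$ be the $i$th marginal of $\mu$, and let $\tau_{i,x}$ be the state of the receiver's $i$th system given $X_i=x$. The argument leading to (7) gives
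$$\sum_i\sum_x\mu_i(x)\,D\big(\tau_{i,x}\,\|\,\sigma(x)\big)\le\delta .$$
By (12), both $|\mu_i(x)-P(x)|$ and $\|\tau_{i,x}-\mathcal T_i(\sigma(x))\|_1$ are $O(e^{-cn})$. Since $\sigma(x)$ has full rank, Fannes' inequality shows that each term differs from the corresponding term of (7) by $O(ne^{-cn})$.

Thus, for any $\delta'>\delta$ and all large $n$, (7) holds with $\delta'$ in place of $\delta$. By (8), $I_{P^n}(A)\le K_n(\delta')$. Apply (13) and Theorems 1 and 2, and let $\delta'\downarrow\delta$. This proves the upper bounds in part (b).

### C. Achievability

For part (b), use the product tap (11). Its divergence under $\mu$ depends only on the marginals $\mu_i$, which are exponentially close to $P$ by (12). The divergence therefore tends to $(1-\beta)^2\delta$, and the tap is covert for large $n$. By (13), its information is asymptotically the same as in Section III-B.

For part (a), Markov's inequality shows that, with probability tending to one, there is a decoding measurement $\{E_m\}$ with average error probability $\epsilon\le e^{-cn/2}$. Use the measuring tap $\{E_m^{1/2}\}$. The gentle measurement lemma [13] states that $\|\sigma-E^{1/2}\sigma E^{1/2}\|_1\le\sqrt{8(1-\operatorname{tr}E\sigma)}$ for $0\le E\le1$. Hence the average of $\|\mathcal T(\sigma(x^n))-\sigma(x^n)\|_1$ over the codebook is at most $4\sqrt\epsilon$.

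Now write
$$D(\tau\|\sigma)=H(\sigma)-H(\tau)+\operatorname{tr}[(\sigma-\tau)\log\sigma].$$
Full rank gives $\|\log\sigma(x^n)\|_\infty=O(n)$. With Fannes' inequality, this shows that the average divergence is exponentially small, so the tap is covert. ∎

## V. Concluding Remarks

The quadratic form $\eta$ that limits a covert transmitter in [1] also limits a covert eavesdropper. Both hide in noise. In Proposition 2 the eavesdropper's constants vanish as $r\to0$, where there is nothing to learn, and as $r\to1$, where there is no noise to cover her.

Theorem 3 does not treat the rate $R=\chi(P)$, structured codebooks, or states that are singular or reducible. A trace-distance constraint would also call for a different measure of leakage. Under such a constraint the eavesdropper may seize the whole block with a small fixed probability, which makes her mutual information linear in $n$.

## Appendix

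**Lemma 1.** *For states in normal form, there are Hermitian operators $G(x)$ with $\operatorname{tr}G(x)\sigma(x)=0$ such that, for every operator $B$ on $\mathbb Y$,*
$$\sum_xP(x)\operatorname{tr}\big[G(x)B\sigma(x)B^\dagger\big]-\operatorname{tr}\big[\Xi B^\dagger B\big]\ge\operatorname{dist}(B,\mathcal C)^2. \tag{19}$$
*Here $\Xi=\frac12\sum_xP(x)\big(G(x)\sigma(x)+\sigma(x)G(x)\big)$, so that $\operatorname{tr}\Xi=0$.*

*Proof.* Let $\mathcal D(\tau)=B\tau B^\dagger-\frac12(B^\dagger B\tau+\tau B^\dagger B)$. The left-hand side of (19) equals
$$\sum_xP(x)\operatorname{tr}\big[G(x)\mathcal D(\sigma(x))\big]. \tag{20}$$
Since $\mathcal D(\tau)$ is traceless, the condition $\operatorname{tr}G(x)\sigma(x)=0$ can be arranged at the end by adding constants. The adjoint of $\mathcal D$ satisfies Lindblad's identity [18]
$$\mathcal D^*(S^\dagger S)-\mathcal D^*(S^\dagger)S-S^\dagger\mathcal D^*(S)=[S,B]^\dagger[S,B]. \tag{21}$$

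Fix $x$ and $u>0$, and write $\sigma=\sigma(x)$. Take spectral decompositions $\bar\sigma=\sum_k\lambda_kE_k$ and $\sigma=\sum_l\xi_lF_l$, with all $\xi_l>0$. Define
$$S=S_{x,u}=\sum_{k,l}\frac{E_kF_l}{\lambda_k/\xi_l+u},\qquad\text{so that}\qquad\bar\sigma S+uS\sigma=\sigma .$$
Consider the nonnegative Hermitian form
$$q_{x,u}(B)=\big\|[S^\dagger,B]\bar\sigma^{1/2}\big\|_2^2+u\big\|[S,B]\sigma^{1/2}\big\|_2^2 .$$
Applying (21) to $S^\dagger$ and to $S$ gives
$$\begin{aligned}q_{x,u}(B)&=\operatorname{tr}\bar\sigma\mathcal D^*(SS^\dagger)+u\operatorname{tr}\sigma\mathcal D^*(S^\dagger S)-2\operatorname{Re}\operatorname{tr}\big[(\bar\sigma S+uS\sigma)\mathcal D^*(S^\dagger)\big]\\&=\operatorname{tr}\big[SS^\dagger\mathcal D(\bar\sigma)\big]+\operatorname{tr}\big[(uS^\dagger S-S-S^\dagger)\mathcal D(\sigma)\big].\end{aligned}$$
Because $P$ has full support, this is of the form (20).

We claim that the common null space of all the $q_{x,u}$ lies in $\mathcal C$. The lemma follows from this claim. Indeed, finitely many of the forms already have the same common null space, and a large multiple of their sum dominates $\operatorname{dist}(\cdot,\mathcal C)^2$.

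Let $B$ be in the common null space, and let $\Pi$ project onto $\operatorname{supp}\sigma$. Then $[S^\dagger,B]=0$ and $[S,B]\Pi=0$. Since $uS^\dagger\to\Pi$ as $u\to\infty$, the operator $B$ commutes with $\Pi$. As $S=S\Pi$, it follows that $[S,B]=0$. So $B$ lies in the commutant $\mathcal M'$ of the unital $*$-algebra $\mathcal M$ generated by all $S_{x,u}$.

It remains to show that $\mathcal M'\subseteq\mathcal C$, for which we follow the theory of sufficient subalgebras [19]. Put $v_t=\bar\sigma^{it}\sigma^{-it}$, with powers taken on the support. The families $\{S_{x,u}\}_{u>0}$ and $\{v_t\}_{t\in\mathbb R}$ both have the same linear span as the operators $\sum_{\lambda_k/\xi_l=r}E_kF_l$. Since $\bar\sigma^{is}v_t\bar\sigma^{-is}=v_{s+t}v_s^\dagger$, conjugation by $\bar\sigma^{is}$ preserves $\mathcal M$. Thus $[\log\bar\sigma,\mathcal M]\subseteq\mathcal M$.

Let $\mathcal E(\tau)$ be the average of $U\tau U^\dagger$ over a finite group of unitaries that spans $\mathcal M'$. This is the trace-preserving conditional expectation onto $\mathcal M$. Put $h=\mathcal E(\log\bar\sigma)$. For $m\in\mathcal M$,
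$$[h,m]=\mathcal E([\log\bar\sigma,m])=[\log\bar\sigma,m],$$
so $\omega=\exp(\log\bar\sigma-h)$ lies in $\mathcal M'$. For real $t$ we have $\sigma^{it}\omega^{-it}=v_t^\dagger e^{ith}\in\mathcal M$. By analytic continuation, $\sigma(x)=m_x\omega$ with $m_x\in\mathcal M$.

The operator $z=\mathcal E(\omega)$ is positive definite and lies in $\mathcal M\cap\mathcal M'$. With $T=(\omega z^{-1})^{1/2}\in\mathcal M'$, the map $\tau\mapsto T\mathcal E(\tau)T$ is a channel, since $\mathcal E(T^2)=1$. It fixes every $m_x\omega$. Its Kraus operators are multiples of the operators $TU$, which span $\mathcal M'$. By (3), $\mathcal M'\subseteq\mathcal C$. ∎

**Lemma 2.** *Assume (4). Let $A$ be a single-use tap with $A_a=C_a+B_a$, where $C_a\in\mathcal C$ and $\sum_a\|B_a\|_2^2\le\kappa\alpha$. Let $A'=\{A_a\Pi_j\}$ be the tap that first records $J$. As $\alpha\downarrow0$,*
$$I^{\rm q}(A)\le I^{\rm q}(A')\le V(A)\log\frac1\alpha+O(\alpha),$$
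*with an implied constant depending only on $\kappa$ and $\dim\mathbb Y$. The second inequality is an equality if, for each $a$, either $C_a=0$ or $B_a=0$.*

*Proof.* The first inequality is data processing. By (4), $I^{\rm q}(A')=\sum_jQ(j)\chi_j$, where $\chi_j$ is the Holevo information of the states $\rho(x)=[\operatorname{tr}A_a\sigma_j(x)A_b^\dagger]_{a,b}$.

Fix $j$. Let $c$ be the vector of values of the $C_a$ on block $j$, and let $b(x)$ have entries $\operatorname{tr}B_a\sigma_j(x)$. Then $|b(x)|^2\le\kappa\alpha$ and, in trace norm,
$$\rho(x)=(c+b(x))(c+b(x))^\dagger+O(\alpha).$$
The same holds for the averages $\bar\rho$ and $\bar b$. In particular, $|c|^2=1+O(\sqrt\alpha)$.

Each of these states has rank at most $(\dim\mathbb Y)^2$, and all its eigenvalues but the largest are $O(\alpha)$. For such an eigenvalue, $-\lambda\log\lambda=\lambda\log\frac1\alpha+O(\alpha)$. The small eigenvalues sum to $\frac12(1-\operatorname{tr}\rho^2)+O(\alpha^2)$. Thus $H(\rho)=\frac12(1-\operatorname{tr}\rho^2)\log\frac1\alpha+O(\alpha)$, and
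$$\chi_j=\tfrac12\,\mathbb E\|\rho(X)-\bar\rho\|_2^2\,\log\frac1\alpha+O(\alpha).$$

With $m=b(X)-\bar b$ we have $\rho(X)-\bar\rho=mc^\dagger+cm^\dagger+O(\alpha)$. Taking the trace gives $\operatorname{Re}c^\dagger m=O(\alpha)$. Hence
$$\tfrac12\|\rho(X)-\bar\rho\|_2^2=|c|^2|m|^2+\operatorname{Re}\big[(c^\dagger m)^2\big]+O(\alpha^{3/2})=|m|^2-(\operatorname{Im}c^\dagger m)^2+O(\alpha^{3/2}).$$
Since $\mathbb E|m|^2=\sum_a\operatorname{Var}(\operatorname{tr}A_a\sigma_j(X))$, averaging over $j$ proves the bound. Under the last hypothesis $c^\dagger m=0$, which gives equality. ∎

*Proof of Proposition 2.* The states are irreducible and have full rank. Write $A_a=k_{a0}+\sum_{l=1}^3k_{al}\mathsf s_l$, and put $g_l=\sum_a|k_{al}|^2$ and $g=g_1+g_2+g_3$. Directly from the definition,
$$V(A)=\tfrac12r^2(g_1+g_3)\le\tfrac12r^2g. \tag{22}$$

We have $\frac12\operatorname{tr}\mathsf s_1\mathcal T(\mathsf s_1)=1-2(g_2+g_3)$, and similarly for $\mathsf s_3$. So, on average over $x$, the component of the Bloch vector along its original direction drops by $r(g_1+2g_2+g_3)\ge rg$. A change $y$ in this component contributes $y^2/(1-r^2)$ to $\eta$, and the other contributions are nonnegative. By Jensen's inequality,
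$$\eta(A)\ge\frac{r^2g^2}{1-r^2}. \tag{23}$$

Next write $A_a^\dagger A_a=w(1+\sum_lv_l\mathsf s_l)$, where $|v|\le1$ and $w=\sum_{l=0}^3|k_{al}|^2$. Outcome $a$ contributes $\frac w2[f(rv_1)+f(rv_3)]$ to $I^{\rm m}(A)$, where
$$f(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big].$$
The function $f$ is a power series in $y^2$ with nonnegative coefficients and no constant term. Comparing second derivatives shows that $f(y)\le1-\sqrt{1-y^2}$. The contribution is therefore at most $r^2\frac w2\big(1-\sqrt{1-|v|^2}\big)$. On the other hand,
$$|k_{a0}|^2\le\tfrac14\|A_a\|_1^2=\tfrac w2\big(1+\sqrt{1-|v|^2}\big).$$
So the contribution is at most $r^2(w-|k_{a0}|^2)$, and summing over $a$ gives
$$I^{\rm m}(A)\le r^2g. \tag{24}$$

Inequalities (22)–(24) bound $L$ and $\Lambda$ from above by the stated values. For the reverse direction, take the four Kraus operators $\frac12(\cos\vartheta\pm\mathsf s_l\sin\vartheta)$ with $l\in\{1,3\}$. Then $g=\sin^2\vartheta$, and (22) and (23) are equalities. Also $I^{\rm m}(A)=\frac12f(r\sin2\vartheta)$, so $I^{\rm m}(A)/(r^2g)\to1$ as $\vartheta\to0$. ∎
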